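# Distribution-Free Finite Time Adaptive Stabilization of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite time guarantees for stabilizing an unknown linear system from one trajectory have so far restricted the size or the tails of the noise. We show that no such restriction is needed. For every stabilizable system with $r$ inputs, a stabilizing feedback can be found with probability $1-\delta$ in $O(r+\log(1/\delta))$ steps, uniformly over *all* i.i.d. noise distributions. The noise may be biased or degenerate, and it need not have any moment. The implied constant is polynomial in the norms of the Riccati solution and the input matrix, and does not otherwise depend on the state dimension. Dependent and nonstationary noise is covered under a logarithmic moment condition.

Our inputs grow at most linearly with the current state, and the rate is optimal among such policies. For unrestricted inputs, we prove that the optimal distribution-free rate is $r+\log(1/\delta)/\log\log(1/\delta)$.

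## I. Introduction

Let the state $x(t)\in\mathbb R^p$ of a plant respond to the input $u(t)\in\mathbb R^r$ and the noise $w(t)$ according to

$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\qquad t=0,1,\dots \tag{1}$$

The matrices $A_0,B_0$ are unknown, and the state cannot be reset. After $T$ steps the operator must return a matrix $L$ for which $A_0+B_0L$ is stable. We ask how large $T$ has to be when the distribution of the noise is completely unknown.

Faradonbeh, Tewari and Michailidis [1] solved the stabilization problem for all stabilizable systems by means of random linear feedbacks. Their noise is independent and centered, with a nonsingular covariance and sub-Weibull tails of exponent $\alpha$. Up to logarithmic factors, their time grows like $(\log(1/\delta))^{1+4/\alpha}+\log(1/\psi(\delta))$. Here $\delta$ is the failure probability and $\psi$ is an anti-concentration function. The constants depend on the noise and on the spectra of the random closed-loop matrices.

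Later stabilization results assume Gaussian [2] or sub-Gaussian [3] noise. Chen and Hazan [4] allow adversarial noise with a known bound, for controllable systems. Learning only the unstable subspace reduces the dependence on $p$ under spectral gap conditions, without noise [5] or with bounded centered noise [6]. Heavier tails have been studied for identification, using independent trajectories and two moments [7], or one trajectory of a stable system and more than two moments [8]. Huber estimators for identification are analyzed in [9]. To our knowledge, no earlier finite time stabilization guarantee is uniform over noise distributions.

Let $\kappa\ge2$ bound both $\|B_0\|$ and the square root of the norm of the Riccati solution. Theorem 2 gives stabilization in

$$T\le \mathrm{poly}(\kappa)\,\big(r+\log(1/\delta)\big)$$

steps, for every i.i.d. noise and every initial state. It also covers every noise process with bounded conditional logarithmic moments. This second class contains the noise of [1] and all bounded deterministic sequences. Theorems 3 and 4 determine the optimal dependence on $r$ and $\delta$, with and without a bound on the gain. The number $\kappa$ can be exponential in $p$, so there is no conflict with the hardness results of [10], [11].

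Three difficulties have to be overcome.

1. The noise has no known scale. We apply probes proportional to the state at random times. A fixed fraction of them turn out to be comparable to the noise that follows, whatever its distribution.
2. With degenerate noise, $[A_0,B_0]$ need not be identifiable. We give a stability criterion that involves only impulse responses from the input.
3. An unstable loop amplifies the noise exponentially over the length of an impulse response. We pass through a sequence of discounted systems, in each of which the amplification is polynomial.

Several ingredients are borrowed. Raising a discount factor gradually is due to Lamperski [12] and to Perdomo, Umenberger and Simchowitz [13]. Impulses scaled by the state appear in [5], [6]. Random inputs were used against arbitrary noise by Granichin [14]. Our regression step adapts the analysis of the Huber loss under oblivious outliers by d'Orsi, Novikov and Steurer [15]. Optimizing over closed-loop responses is classical; see [16].

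Section II sets up the problem and the stability criterion. Section III estimates closed-loop impulse responses. Section IV contains the algorithm and the main theorem, and Section V treats optimality. The deterministic control-theoretic proofs are in the appendices.

### A. Notation

A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\lambda_{\max}(\cdot)|$ for the spectral radius. Vertical stacking is denoted by $\mathrm{col}$, and $\tilde L=\mathrm{col}(I_p,L)$. A *sign vector* is a uniform random element of $\{-1,1\}^r$. The letter $C$ denotes absolute constants. Logarithms are natural unless a base is shown. When a convex program has several minimizers, we take the one of least Frobenius norm.

## II. Problem Formulation

A policy chooses $u(t)$ from $x(0),\dots,x(t)$ and its own random numbers. The initial state and the noise sequence are *exogenous*: they are not affected by the inputs, and are jointly independent of those random numbers. As in [1], $L\in\mathbb R^{r\times p}$ is a *stabilizer* if $|\lambda_{\max}(A_0+B_0L)|<1$, and we assume that one exists.

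We use the following standard facts [17]. If $[A,B]$ is stabilizable, then

$$K=I+A'KA-A'KB(I+B'KB)^{-1}B'KA$$

has a unique positive semidefinite solution. The least value of $\sum_{j\ge0}(\|x_j\|^2+\|u_j\|^2)$ subject to $x_{j+1}=Ax_j+Bu_j$ is $x_0'Kx_0$. It is attained by the stabilizing feedback $-(I+B'KB)^{-1}B'KA$.

For $0<\beta\le1$, the *discounted system* $[\beta A_0,\beta B_0]$ is stabilizable. Let $K_\beta$ be its Riccati solution and $L_\beta$ its optimal feedback, and put $D_\beta=\beta(A_0+B_0L_\beta)$.

**Definition 1.** For $\kappa\ge2$, let $\Theta_\kappa$ be the set of stabilizable pairs with $\|K_1\|\le\kappa^2$ and $\|B_0\|\le\kappa$.

These sets increase with $\kappa$ and exhaust the stabilizable pairs. From now on $[A_0,B_0]\in\Theta_\kappa$. Corollary 1 removes the need to know $\kappa$.

**Proposition 1.** For $0<\beta\le1$ and $J\ge0$,

$$\|K_\beta\|\le\kappa^2,\qquad \|L_\beta\|\le\kappa,\qquad \|A_0\|\le\tfrac32\kappa^2,$$

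$$\|D_\beta^J\|\le\kappa e^{-J/(2\kappa^2)},\qquad \sum_{j\ge J}\|D_\beta^j\|\le2\kappa^3e^{-J/(2\kappa^2)}.$$

Moreover, for all $x,u$ and $x_+=\beta(A_0x+B_0u)$,

$$\|x\|^2+\|u\|^2+x_+'K_\beta x_+-x'K_\beta x=(u-L_\beta x)'(I+\beta^2B_0'K_\beta B_0)(u-L_\beta x). \tag{2}$$

The proof is in Appendix A. Our algorithm maintains the following property while $\beta$ increases.

**Definition 2 (Admissibility).** A feedback $L$ is *$\beta$-admissible* if $\|L\|\le\kappa$ and

$$\sum_{j\ge0}\beta^{2j}\|\tilde L(A_0+B_0L)^jx\|^2\le18\kappa^8\|x\|^2\quad\text{for all }x.$$

Suppose $L$ is $1$-admissible. Write the sum as $x'Px$, and let $D=A_0+B_0L$. Then $I\preceq P\preceq18\kappa^8I$ and $D'PD\preceq P-I$. Hence

$$|\lambda_{\max}(A_0+B_0L)|\le1-\frac1{36\kappa^8}. \tag{3}$$

The next lemma is a small gain statement, proved in Appendix B. It says that a bounded feedback needs to agree with $L_\beta$ only along the optimal impulse response.

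**Lemma 1 (Stabilizing neighborhood).** If $\|L\|\le\kappa$ and

$$\sum_{j\ge0}\|(L-L_\beta)D_\beta^j\,\beta B_0\|\le\tfrac12,$$

then $L$ is $\beta$-admissible.

## III. Closed-loop Identification

Put $a(t)=1+\|w(t)\|$, and fix an integer $\mu\ge1$.

**Assumption 1.** At least one of the following holds.

- **(a)** The sequence $\|w(1)\|,\|w(2)\|,\dots$ is exchangeable.
- **(b)** $\mathbb E[\log_2a(t)\mid w(1),\dots,w(t-1)]\le\mu$ almost surely, for every $t$.

Every i.i.d. sequence satisfies (a), and one can then take $\mu=1$. Independent centered noise with covariance $\Sigma$ satisfies (b) with $\mu=\lceil\log_2(2+\sqrt{\mathrm{tr}\,\Sigma})\rceil$, by Jensen's inequality. Thus the setting of [1] is included. Theorem 4(iv) shows that the assumption cannot simply be dropped.

Fix a probing gain $\gamma>0$, and set

$$n=\lceil40\kappa^2\log\kappa\rceil,\quad m=5\mu n^2,\quad \epsilon=\frac1{280\,n^{3/2}\kappa^8},\quad \rho=\max\Big\{\epsilon,\frac{75n\kappa^6}{\gamma}\Big\}. \tag{4}$$

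Fix $\beta\in(0,1]$ and a deterministic starting time $t_1$. Let $L$ be determined by the history up to $t_1$, with $\|L\|\le\kappa$. Write $F=\beta(A_0+B_0L)$. We wish to estimate

$$G=\mathrm{col}(G_0,\dots,G_{n-1}),\qquad G_j=F^j\beta B_0 .$$

The matrix $F$ may be unstable. However, if $L$ is $e^{-1/n}\beta$-admissible, then $18e^2\le144$ gives

$$\sum_{j=0}^{n}\|\tilde LF^jx\|^2\le(12\kappa^4)^2\|x\|^2 . \tag{5}$$

**The experiment.** Use $N$ consecutive windows of length $m$, starting at the times $t_k=t_1+(k-1)m$. For window $k$, independently draw a sign vector $\xi_k$ and a uniform time $\tau_k\in\{t_k,\dots,t_k+m-n\}$. For $t_k\le t<t_k+m$, apply

$$u(t)=Lx(t)+\mathbf 1_{\{t=\tau_k\}}\,\gamma s_k\xi_k,\qquad s_k=1+\|x(\tau_k)\|. \tag{6}$$

Record

$$y_k=\frac1{\gamma s_k}\,\mathrm{col}\big(\beta^{j+1}x(\tau_k+1+j)\big)_{0\le j<n}.$$

Iterating (1) gives $y_k=G\xi_k+\eta_k$, where block $j$ of $\eta_k$ is

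$$\frac1{\gamma s_k}\Big(F^{j+1}x(\tau_k)+\sum_{i=0}^j\beta^{i+1}F^{j-i}w(\tau_k+1+i)\Big). \tag{7}$$

Note that $\xi_k$ does not enter (7).

Call probe $k$ *clean* if $\|w(\tau_k+i)\|\le6\kappa^2s_k$ for $1\le i\le n$. Under (5), the triangle inequality shows that a clean probe satisfies

$$\|\eta_k\|\le\frac{12\kappa^4(1+6n\kappa^2)}{\gamma}\le\frac{75n\kappa^6}{\gamma}\le\rho. \tag{8}$$

The following lemma is the only step of this section that uses Assumption 1.

**Lemma 2 (Clean probes).** With probability at least $1-2e^{-N/(32m)}$, at least $N/(8m)$ probes are clean.

*Proof.* Call a time $t$ *calm* if $a(t+i)\le2a(t)$ for $1\le i\le n$. Call window $k$ calm if some $t\in\{t_k+1,\dots,t_k+m-n\}$ is calm. This depends only on $w(t_k+1),\dots,w(t_k+m)$. We first show that many windows are calm.

In case (a), rank the $Nm$ noise norms of the experiment, breaking ties by auxiliary i.i.d. uniform variables. The ranks form a uniform permutation. Hence the positions of the maxima of the windows are independent and uniform. A window is calm if its maximum lies in its first $m-n$ positions, and this has probability at least $1/2$.

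In case (b), write $m=(J+1)n$, so that $J\ge4\mu n$. Suppose window $k$ is not calm. Starting from $t_k+1$, we can then jump forward $J$ times within the window, each time by at most $n$ steps, so that $a$ at least doubles at every jump. Since $a\ge1$,

$$\sum_{t=t_k+1}^{t_k+m}\log_2a(t)\ge\frac{J(J+1)}2 .$$

By Markov's inequality, given the noise up to time $t_k$, this has probability at most $2m\mu/(J(J+1))=2n\mu/J\le1/2$.

In both cases, the Hoeffding–Azuma inequality gives at least $N/4$ calm windows, except with probability $e^{-N/8}$.

Now condition on $x(0)$, the whole noise sequence, and all draws made before window $k$. Suppose the window has a calm time $t$. Let $\bar x$ be the trajectory from $x(t_k)$ under the feedback $L$ with no probe. It is determined by the conditioning, and $x(\tau_k)=\bar x(\tau_k)$ for every value of $\tau_k$. We have

$$w(t)=\bar x(t)-(A_0+B_0L)\bar x(t-1),\qquad \|A_0+B_0L\|\le\tfrac52\kappa^2 .$$

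Choose $\tau\in\{t-1,t\}$ to maximize $\|\bar x(\tau)\|$. Then $a(t)\le3\kappa^2(1+\|\bar x(\tau)\|)$. The times $\tau+1,\dots,\tau+n$ lie in $[t,t+n]$, where $\|w\|\le2a(t)$. So the probe is clean if $\tau_k=\tau$, and this has conditional probability at least $1/m$.

Thus, given a noise sequence with at least $N/4$ calm windows, the number of clean probes stochastically dominates a binomial variable of mean at least $N/(4m)$. By Chernoff's bound, it is below $N/(8m)$ with probability at most $e^{-N/(32m)}$. ∎

The operator does not know which probes are clean, and the other errors $\eta_k$ can be arbitrarily large. We therefore use the Huber estimator

$$\hat G\in\arg\min_X\sum_{k=1}^Nh(y_k-X\xi_k),\qquad h(y)=\begin{cases}\|y\|^2/2,&\|y\|\le2\rho,\\ 2\rho\|y\|-2\rho^2,&\|y\|>2\rho.\end{cases} \tag{9}$$

The function $h$ is convex, and $\|\nabla h(y)\|=\min\{\|y\|,2\rho\}$. For a set $\mathcal I$ of indices, define

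$$W=\sum_{k=1}^N\nabla h(\eta_k)\xi_k',\qquad \phi(\mathcal I)=\min_{\|v\|=1}\sum_{k\in\mathcal I}\min\{(v'\xi_k)^2,1\}.$$

**Lemma 3.** If $\|\eta_k\|\le\rho$ for all $k\in\mathcal I$ and $2\|W\|_F<\epsilon\,\phi(\mathcal I)$, then $\|\hat G-G\|_F\le\epsilon$.

*Proof.* The remainder $h(\eta+z)-h(\eta)-\nabla h(\eta)'z$ is nonnegative and nondecreasing along rays from $z=0$. It equals $\|z\|^2/2$ when $\|\eta\|,\|z\|\le\rho$. Since $\epsilon\le\rho$, it is at least $\frac12\min\{\|z\|^2,\epsilon^2\}$ whenever $\|\eta\|\le\rho$.

Let $\|\Delta\|_F=\epsilon$. Write $\Delta'\Delta=\epsilon^2\sum_i\pi_iv_iv_i'$, with unit vectors $v_i$ and nonnegative weights $\pi_i$ of sum one. By concavity of $\min\{\cdot,1\}$,

$$\sum_{k\in\mathcal I}\min\{\|\Delta\xi_k\|^2,\epsilon^2\}\ge\epsilon^2\phi(\mathcal I).$$

So the loss at $G+\Delta$ exceeds the loss at $G$ by at least $\epsilon^2\phi(\mathcal I)/2-\epsilon\|W\|_F>0$. By convexity, no minimizer lies outside the ball of radius $\epsilon$ around $G$. ∎

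**Lemma 4.** Let $\ell>0$ and $M\ge2^{11}(r+\ell)$. For $M$ independent sign vectors, $\phi(\{1,\dots,M\})\ge M/8$ with probability at least $1-e^{-\ell}$.

*Proof.* The function $f(z)=\min\{z^2,1\}$ is $2$-Lipschitz, takes values in $[0,1]$, and satisfies $f(z)\ge z^2-z^4/4$. For a unit vector $v$ we have $\mathbb E(v'\xi)^2=1$ and $\mathbb E(v'\xi)^4\le3$. Hence $\mathbb Ef(v'\xi)\ge1/4$. Symmetrization and contraction [18] give

$$\mathbb E\sup_{\|v\|=1}\sum_k\big(\mathbb Ef(v'\xi_k)-f(v'\xi_k)\big)\le4\,\mathbb E\Big\|\sum_k\xi_k\Big\|\le4\sqrt{Mr}.$$

By the bounded differences inequality, with probability at least $1-e^{-\ell}$ the supremum is at most $4\sqrt{Mr}+\sqrt{M\ell/2}\le M/8$. ∎

**Theorem 1 (Distribution-free identification).** Suppose that Assumption 1 holds, $0<\delta<1$, and

$$N\ge2^{18}(m\rho/\epsilon)^2\big(r+\log(4/\delta)\big).$$

Then

$$\mathbb P\big(L\text{ is }e^{-1/n}\beta\text{-admissible and }\|\hat G-G\|_F>\epsilon\big)\le\delta .$$

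*Proof.* Put $\ell=\log(4/\delta)$ and $M=\lceil N/(8m)\rceil$. By Lemma 2, there are at least $M$ clean probes, except with probability $\delta/2$.

Let $\mathcal F_k$ be generated by $x(0)$, the whole noise sequence, all draws made before the experiment, $\tau_1,\dots,\tau_N$, and $\xi_1,\dots,\xi_k$. Both $\eta_k$ and the event that probe $k$ is clean are $\mathcal F_{k-1}$-measurable. The vector $\xi_k$ is independent of $\mathcal F_{k-1}$.

Extend $(\xi_k)$ beyond $N$ by fresh sign vectors, and declare the new indices clean. Let $\mathcal I$ consist of the first $M$ clean indices. These indices are selected predictably, so the corresponding sign vectors are i.i.d. By Lemma 4, except with probability $\delta/4$,

$$\phi(\mathcal I)\ge N/(64m). \tag{10}$$

Next we bound $W$. Let $g_k=\nabla h(\eta_k)$ and $W_k=\sum_{i\le k}g_i\xi_i'$. Then

$$\|W_k\|_F^2=\|W_{k-1}\|_F^2+2g_k'W_{k-1}\xi_k+r\|g_k\|^2 .$$

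Since $\|g_k\|\le2\rho$ and $\mathbb Ee^{v'\xi}\le e^{\|v\|^2/2}$, for $\lambda>0$ we obtain

$$\mathbb E\big[e^{\lambda\|W_k\|_F^2}\mid\mathcal F_{k-1}\big]\le\exp\big((\lambda+8\rho^2\lambda^2)\|W_{k-1}\|_F^2+4\rho^2r\lambda\big).$$

Take $\lambda_k=1/(8\rho^2(N+k))$. Then $\lambda_k+8\rho^2\lambda_k^2\le\lambda_{k-1}$ and $\sum_{k=1}^N4\rho^2r\lambda_k\le r/2$. Iterating gives

$$\mathbb E\exp\big(\|W\|_F^2/(16\rho^2N)\big)\le e^{r/2}.$$

By Markov's inequality, except with probability $\delta/4$,

$$2\|W\|_F<8\rho\sqrt{N(r+\ell)}\le\epsilon N/(64m). \tag{11}$$

Outside the three exceptional events, $\mathcal I\subset\{1,\dots,N\}$ and (10), (11) hold. If $L$ is $e^{-1/n}\beta$-admissible, then (8) holds on $\mathcal I$, and Lemma 3 applies. ∎

## IV. Stabilization Algorithm

We now turn $\hat G$ into a $\beta$-admissible feedback. We first compute the optimal impulse response of the estimated system, and then fit a bounded static feedback to it.

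Let $\hat U=\mathrm{col}(\tilde L\hat G_0,\dots,\tilde L\hat G_{n-1})$. Let $\hat V$ be the matrix with the following $(p+r)\times r$ blocks, for $0\le i,j<n$:

$$\hat V_{ji}=\begin{cases}\tilde L\hat G_{j-1-i},&j>i,\\ \mathrm{col}(0,I_r),&j=i,\\ 0,&j<i.\end{cases}$$

Let $\hat\Pi$ be the orthogonal projection onto the range of $\hat V$. Split $\hat Z=(I-\hat\Pi)\hat U$ into blocks $\hat Z_0,\dots,\hat Z_{n-1}$ of size $(p+r)\times r$. The new feedback solves the convex program

$$L^+\in\arg\min_{\|X\|\le\kappa}\ \max_{0\le j<n}\big\|[X,\,-I_r]\hat Z_j\big\|. \tag{12}$$

**Lemma 5 (Feedback update).** If $L$ is $e^{-1/n}\beta$-admissible and $\|\hat G-G\|\le\epsilon$, then $L^+$ is $\beta$-admissible.

The proof is in Appendix C. Each experiment thus raises the discount factor by the ratio $e^{1/n}$. Set

$$S=\lceil3n\log\kappa\rceil,\qquad \beta_i=e^{-(S-i)/n},\qquad N=\Big\lceil2^{18}\Big(\frac{m\rho}{\epsilon}\Big)^2\Big(r+\log\frac{4S}\delta\Big)\Big\rceil. \tag{13}$$

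> **Algorithm 1: Distribution-Free Stabilization**
>
> *Input:* $\kappa,\mu,\gamma,\delta$.
>
> 1. Compute the parameters (4) and (13). Set $L^{(0)}=0$.
> 2. For $i=1,\dots,S$, with $L=L^{(i-1)}$ and $\beta=\beta_i$:
>    - apply (6) during the next $N$ windows;
>    - compute $\hat G$ from (9);
>    - compute $L^{(i)}=L^+$ from (12).
> 3. Return $\hat L=L^{(S)}$.

To analyze the algorithm, note that $\beta_0\le\kappa^{-3}$. Proposition 1 gives $\|\beta_0A_0\|\le3/4$, so $L^{(0)}=0$ is $\beta_0$-admissible.

Suppose $\hat L$ is not $1$-admissible. Then, for some $i$, the feedback $L^{(i-1)}$ is $\beta_{i-1}$-admissible while $L^{(i)}$ is not $\beta_i$-admissible. By Lemma 5 and Theorem 1, this has probability at most $\delta/S$ for each $i$. Hence $\hat L$ satisfies (3) with probability at least $1-\delta$.

The constraint in (12) ensures $\|L^{(i)}\|\le\kappa$ on every history, which bounds the inputs (6). The duration is $T=SNm$. From (4) and (13),

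$$Sm^3\log(4S)\le C\mu^3\kappa^{14}\log^9\kappa,\qquad (\rho/\epsilon)^2\le1+C\kappa^{38}(\log^5\kappa)/\gamma^2 .$$

Absorbing the powers of $\log\kappa$, we have proved the main result.

**Theorem 2 (Stabilization).** Let $[A_0,B_0]\in\Theta_\kappa$, $\gamma>0$ and $0<\delta<1$, and suppose that Assumption 1 holds. From any initial state, Algorithm 1 runs for a deterministic number of steps

$$T\le C\mu^3\kappa^{15}\Big(1+\frac{\kappa^{39}}{\gamma^2}\Big)\Big(r+\log\frac1\delta\Big). \tag{14}$$

Its inputs satisfy $\|u(t)\|_\infty\le(\kappa+\gamma)(1+\|x(t)\|)$, and

$$\mathbb P\Big(|\lambda_{\max}(A_0+B_0\hat L)|\le1-\frac1{36\kappa^8}\Big)\ge1-\delta .$$

In particular, the single choice $\mu=1$ is valid for all i.i.d. noise distributions.

In [1], unknown quantities enter only through the required length of the experiment. The same can be arranged here.

**Corollary 1 (No prior bounds).** Given only $\delta$ and a time budget, run Algorithm 1 with $\gamma=1$ and $\kappa=\mu=j$, where $j\ge2$ is the largest integer for which it fits in the budget. Let $j_0\ge2$ be any integer such that $[A_0,B_0]\in\Theta_{j_0}$ and Assumption 1 holds with $\mu=j_0$. If the budget is at least $Cj_0^{57}(r+\log(1/\delta))$, the output is a stabilizer with probability at least $1-\delta$.

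*Proof.* By (14), $j\ge j_0$. The hypotheses of Theorem 2 remain true when $\kappa$ and $\mu$ increase. ∎

## V. Optimal Stabilization Time

The inputs of Algorithm 1 obey, on every history, a bound of the form

$$\|u(t)\|_\infty\le\Gamma(1+\|x(t)\|). \tag{15}$$

Without this restriction, a probe can dominate all the noise seen so far. It is then spoiled only by a new record of $\|w\|$. Records are rare, which improves the dependence on $\delta$.

**Theorem 3 (Unrestricted inputs).** Let $0<\delta\le e^{-3}$. There is a policy of duration

$$T\le C\kappa^5\Big(r+\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)$$

whose output satisfies (3) with probability at least $1-\delta$, for every system in $\Theta_\kappa$ and every noise satisfying Assumption 1(a).

*Proof.* Let $\ell=\log(S/\delta)$ and $N=\lceil C_1(r+\ell/\log\ell)\rceil$, for a large absolute constant $C_1$. Fix a deterministic sign matrix $\Xi=[\xi_1,\dots,\xi_N]$ with

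$$\phi(\{1,\dots,N\})\ge N/8,\qquad \|\Xi\|\le2\sqrt N .$$

Such a matrix exists. A random one has the first property with probability at least $1-e^{-1}$, by Lemma 4. It also satisfies $\|\Xi\|\le\sqrt N+C(\sqrt r+2)$ with probability at least $1-2e^{-4}$ [19, Theorem 4.6.1].

Run Algorithm 1 with this $N$ and these vectors. Take $m=n$, $\tau_k=t_k$, and

$$\gamma=2^7\cdot\frac{75n\kappa^6}{\epsilon},\qquad s_k=1+\max_{t\le t_k}\|x(t)\|+\max_{t<t_k}\|u(t)\|,$$

where an empty maximum is zero. Then $\rho=\epsilon$. Formulas (7) and (8) remain valid, so under (5) a clean probe has $\|\eta_k\|\le2^{-7}\epsilon$.

Consider one stage, and rank its noise norms as in Lemma 2. Call a window a *record* if its maximum outranks those of all earlier windows of the stage. By (1) and Proposition 1, $\|w(t)\|\le2\kappa^2s_k$ for all $t\le t_k$. Hence every window that is not a record has a clean probe.

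The window maxima are in uniformly random order. So the record events are independent, with probabilities $1/k$ [20]. Let $\nu=\lceil2^{-16}N\rceil$. For $C_1$ large enough, the probability of at least $\nu$ records is at most

$$\frac{(1+\log N)^\nu}{\nu!}\le\nu^{-\nu/2}\le e^{-\ell}=\frac\delta S .$$

Suppose there are fewer than $\nu$ records and (5) holds. The set $\mathcal I$ of clean probes then has $\phi(\mathcal I)\ge N/8-2^{-16}N\ge N/9$. Also,

$$\sum_k\|\nabla h(\eta_k)\|^2\le2^{-14}\epsilon^2N+2^{-16}N(2\epsilon)^2=2^{-13}\epsilon^2N .$$

Therefore $2\|W\|_F\le2\|\Xi\|\,(2^{-13}\epsilon^2N)^{1/2}<\epsilon N/9$, and Lemma 3 gives $\|\hat G-G\|_F\le\epsilon$. Lemma 5 and a union bound over the stages finish the argument as before. The duration $SNn$ satisfies the stated bound. ∎

We next show that neither rate can be improved.

**Theorem 4 (Lower bounds).** Let $\kappa\ge3$, $0<\delta<1/2$ and $x(0)=0$. Consider a possibly randomized policy of duration $T\ge1$. Suppose it returns a stabilizer with probability at least $1-\delta$, for every system in $\Theta_\kappa$ and every compactly supported i.i.d. noise. Then:

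- **(i)** If $p\ge r$, then $T\ge r$.
- **(ii)** If the policy obeys (15), then $T\log(3+2\Gamma)\ge\log(1/(2\delta))$.
- **(iii)** In all cases, $T\log T\ge\log(1/(2\delta))$.

Furthermore, **(iv)** no policy of finite duration $T$ has this guarantee for all independent, not necessarily identically distributed, compactly supported noise sequences.

*Proof.* In all the systems below, $\|B_0\|=1$ and $K_1$ is diagonal with entries in $\{1,2+\sqrt5\}$. So they belong to $\Theta_3$.

For (i), take $w\equiv0$, $A_0=\mathrm{diag}(2I_r,0)$ and $B_0=\mathrm{col}(O,0)$, where $O$ is a Haar distributed orthogonal matrix. Fix the random numbers of the policy. The vectors $Ou(0),Ou(1),\dots$ determine the observations.

Given the first $t$ of these vectors, the law of $O$ is invariant under $O\mapsto OP$ for every orthogonal $P$ fixing $u(0),\dots,u(t-1)$. This follows by induction: the conditioning determines $u(t)$, and $Ou(t)$ is unchanged by those $P$ that also fix $u(t)$.

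If $T<r$, some reflection fixes all the inputs. Hence $\det O$ is conditionally uniform on $\{-1,1\}$. Let $L_{[r]}$ consist of the first $r$ columns of the output $L$. Stability requires

$$0<\det(2I-A_0-B_0L)=2^{p-r}\det(O)\det(-L_{[r]}).$$

This has probability at most $1/2$, a contradiction.

For the other parts, take $A_0=2e_1e_1'$. Let $B_0$ have the entry $\pm1$ in position $(1,1)$ and zeros elsewhere. The closed loop has the eigenvalue $2\pm L_{11}$, so no $L$ stabilizes both systems.

Let the noise vectors be independent multiples of $e_1$, so that $x(t)=z_te_1$. Suppose that the first coordinate of $w(t)$ has a density that is at least $q/(2b_t)$ on $[-b_t,b_t]$. Let $\mathbb P_\pm$ be the joint laws of $z_1,\dots,z_T$ and the policy's random numbers under the two systems.

Let $\mathbb Q$ be the law under which the policy is instead fed independent $z_t$, uniform on $[-c_t,c_t]$. Put

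$$d_t=2|z_{t-1}|+|u_1(t-1)|,\qquad \mathcal E=\{c_t+d_t\le b_t\text{ for all }1\le t\le T\}.$$

Comparing transition densities shows that both $\mathbb P_+$ and $\mathbb P_-$ dominate $q^T\prod_t(c_t/b_t)\,\mathbb Q$ on $\mathcal E$. The two failure events cover the sample space. Therefore

$$2\delta\ge q^T\,\mathbb Q(\mathcal E)\prod_{t=1}^T\frac{c_t}{b_t}. \tag{16}$$

For (ii), take $c_t=1$, $b_t=3+2\Gamma$, and noise uniform on $[-b_t,b_t]$. Then $q=1$, and $\mathbb Q(\mathcal E)=1$ by (15). So (16) gives the claim.

For (iii) and (iv), fix $\vartheta\in(0,1)$. The $\mathbb Q$-law of $d_t$ depends only on $c_1,\dots,c_{t-1}$. We can thus choose the $c_t$ successively so that $\mathbb Q(d_t>\vartheta c_t)\le\vartheta/T$. With $b_t=(1+\vartheta)c_t$, inequality (16) gives

$$2\delta\ge q^T(1-\vartheta)(1+\vartheta)^{-T}.$$

For (iii), draw the noise i.i.d. from the equal mixture of the $T$ uniform laws on $[-b_t,b_t]$, so that $q=1/T$. For (iv), let the noise at time $t$ be uniform on $[-b_t,b_t]$, so that $q=1$. Letting $\vartheta\to0$ gives $2\delta\ge T^{-T}$ and $2\delta\ge1$, respectively. ∎

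Theorems 2–4 together give the following.

**Corollary 2 (Minimax time).** Fix $\kappa\ge3$ and $\Gamma>\kappa$. Let $p\ge r$ and $0<\delta\le e^{-3}$. Consider the least time in which every system in $\Theta_\kappa$ can be stabilized with probability $1-\delta$ under every i.i.d. noise. Up to factors depending only on $\kappa$ and $\Gamma$, it equals

$$r+\log\frac1\delta\quad\text{under (15)},\qquad\qquad r+\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad\text{for unrestricted inputs}.$$

## VI. Conclusion

The time needed to stabilize an unknown stabilizable system can be bounded uniformly over all i.i.d. noise distributions. We determined its order in the number of inputs and the confidence level, both for inputs of linear growth and for unrestricted inputs. Unlike [1], the method adds probes to the linear feedback, and it returns a stabilizer without estimating $[A_0,B_0]$.

Several questions remain. Our constants and powers of $\kappa$ and $\mu$ are large, and we do not claim that they are sharp. As in [1], the state may grow exponentially during the experiment, and the algorithm does not certify its own success. A distribution-free stopping rule, and an extension to noisy output measurements, would both be of interest.

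## Appendix A: Proof of Proposition 1

Identity (2) follows from the Riccati equation by completing the square. Using $L_1$ in the discounted system multiplies the $j$-th term of its undiscounted cost by $\beta^{2j}$. Hence $K_\beta\preceq K_1\preceq\kappa^2I$.

Setting $u=L_\beta x$ in (2) gives

$$K_\beta=I+L_\beta'L_\beta+D_\beta'K_\beta D_\beta .$$

Thus $K_\beta\succeq I$, $\|L_\beta\|\le\kappa$, and $D_\beta'K_\beta D_\beta\preceq(1-\kappa^{-2})K_\beta$. Consequently,

$$\|D_\beta^j\|\le\kappa(1-\kappa^{-2})^{j/2}\le\kappa\Big(1-\frac1{2\kappa^2}\Big)^j .$$

Both decay estimates follow. Finally, $\|A_0\|\le\|D_1\|+\|B_0\|\|L_1\|\le\kappa+\kappa^2\le\frac32\kappa^2$. ∎

## Appendix B: Proof of Lemma 1

Let $E=L-L_\beta$, $x_j=\beta^j(A_0+B_0L)^jx$ and $v_j=Ex_j$. Then $x_{j+1}=D_\beta x_j+\beta B_0v_j$, so

$$v_j=ED_\beta^jx+\sum_{i<j}ED_\beta^{j-1-i}\beta B_0\,v_i .$$

We have $\|E\|\le2\kappa$ and $\sum_j\|D_\beta^jx\|^2\le x'K_\beta x\le\kappa^2\|x\|^2$. Put $\omega_J=(\sum_{j\le J}\|v_j\|^2)^{1/2}$. Young's convolution inequality gives $\omega_J\le2\kappa^2\|x\|+\omega_J/2$. Hence $\omega_J\le4\kappa^2\|x\|$.

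Summing (2) along the pairs $(x_j,Lx_j)$ yields

$$\sum_{j\le J}\|\tilde Lx_j\|^2\le\kappa^2\|x\|^2+(1+\kappa^4)\,16\kappa^4\|x\|^2\le18\kappa^8\|x\|^2,$$

where the last step uses $\kappa\ge2$. Now let $J\to\infty$. ∎

## Appendix C: Proof of Lemma 5

Define $U,V,\Pi,Z$ from $G$ in the same way that $\hat U,\hat V,\hat\Pi,\hat Z$ are defined from $\hat G$. Let $b=\sqrt{1+\kappa^2}$. Then $b^2\le\frac54\kappa^2$ and $b\le1.12\kappa$. By (4), we also have $e^{-n/(2\kappa^2)}\le\kappa^{-20}$ and $n\le15\kappa^3$.

*Estimation error.* Since $\|\tilde L\|\le b$, we have $\|\hat U-U\|\le b\epsilon$. Each of the $n$ block columns of $\hat V-V$ has norm at most $b\epsilon$, so $\|\hat V-V\|\le\sqrt n\,b\epsilon$.

Because $[-L,I_r]\tilde L=0$, the block diagonal matrix with blocks $[-L,I_r]$ is a left inverse of both $V$ and $\hat V$. Their pseudoinverses therefore have norm at most $b$. Now

$$\hat\Pi-\Pi=\hat\Pi(I-\Pi)-(I-\hat\Pi)\Pi,\qquad (I-\hat\Pi)\Pi=(I-\hat\Pi)(V-\hat V)V^\dagger .$$

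The transpose of $\hat\Pi(I-\Pi)$ has the same form, with $V$ and $\hat V$ exchanged. Hence $\|\hat\Pi-\Pi\|\le2\sqrt n\,b^2\epsilon$. By (5), $\|U\|\le12\kappa^5$. It follows that

$$\|\hat Z-Z\|\le b\epsilon+24\sqrt n\,b^2\kappa^5\epsilon\le31\sqrt n\,\kappa^7\epsilon . \tag{17}$$

*Truncation error.* Let $Z^\star$ have the blocks $Z_j^\star=\tilde L_\beta D_\beta^j\beta B_0$, for $0\le j<n$. Consider the noiseless discounted system with $x_0=\beta B_0v$ and $u_j=Lx_j+f_j$. Its first $n$ state-input pairs, stacked, equal $Uv+Vf$, where $f=\mathrm{col}(f_0,\dots,f_{n-1})$.

Every input sequence can be written in this form. So the columns of $Z^\star-U$ lie in the range of $V$, and $Z^\star-Z=\Pi Z^\star$.

A vector $d$ in the range of $V$ is a stacked trajectory $(x_j,u_j)_{j<n}$ with $x_0=0$. Its next state satisfies $\|x_n\|\le\|[A_0,B_0]\|\,\|d\|\le2\kappa^2\|d\|$.

Apply the bilinear form of (2) to this trajectory and to $Z^\star v$. The right-hand side vanishes, because $Z^\star v$ uses the feedback $L_\beta$. Summing over $j<n$ gives

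$$d'Z^\star v=-x_n'K_\beta D_\beta^n\beta B_0v .$$

By Proposition 1,

$$\|Z^\star-Z\|=\|\Pi Z^\star\|\le2\kappa^2\cdot\kappa^2\cdot\kappa^{-19}\cdot\kappa=2\kappa^{-14}. \tag{18}$$

*The fitted feedback.* By (17) and (18),

$$\|\hat Z-Z^\star\|\le\zeta:=31\sqrt n\,\kappa^7\epsilon+2\kappa^{-14}.$$

The matrix $L_\beta$ is feasible in (12), and $[L_\beta,-I_r]Z_j^\star=0$. So the optimal value of (12) is at most $b\zeta$. Hence, for $j<n$,

$$\|(L^+-L_\beta)D_\beta^j\beta B_0\|=\|[L^+,-I_r]Z_j^\star\|\le2b\zeta .$$

For the terms with $j\ge n$, use $\|L^+-L_\beta\|\le2\kappa$ and Proposition 1. Altogether,

$$\sum_{j\ge0}\|(L^+-L_\beta)D_\beta^j\beta B_0\|\le2nb\zeta+4\kappa^{-15}\le70n^{3/2}\kappa^8\epsilon+68\kappa^{-10}+4\kappa^{-15}.$$

The first term on the right equals $1/4$, and the other two sum to less than $1/4$. Lemma 1 now shows that $L^+$ is $\beta$-admissible. ∎
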